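# Pure Differential Privacy from O(log log n) Shuffled Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheu and Yan showed that $n$ users with access to a shuffler can sum values in $[0,1]$ with error $O(1/\varepsilon)$ under pure differential privacy, even if half of them are corrupt. Each user sends polynomially many messages. Ghazi, Kumar, and Manurangsi later reached the same error with $O(\log^3 n/\varepsilon)$ messages in expectation. We give a protocol in which every user sends $O(\log\log n+\log(1/\varepsilon))$ messages in the worst case, each of $O(\log n)$ bits. It is symmetric, needs no public randomness, and tolerates any fixed fraction of corrupt users. When it is tuned for an entirely honest population, its mean squared error matches that of the Laplace mechanism up to a factor of $1+o(1)$. The construction rests on a hierarchy of increasingly rare masks, which the analyzer removes by sparse recovery.

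## 1 Introduction

In the bounded sum problem, each of $n$ users holds a number in $[0,1]$ and an analyzer wants to estimate the total. A trusted analyzer can run the Laplace mechanism of Dwork, McSherry, Nissim, and Smith [DMNS06], which is $\varepsilon$-differentially private and has mean squared error $2/\varepsilon^2$. The shuffle model [BEM+17, CSU+19] asks for less trust. Users randomize their own data, and an intermediary permutes all of their messages before the analyzer sees them.

Every message must be anonymized, so the number of messages per user is a basic cost in this model. Under approximate differential privacy with inverse-polynomial $\delta$, a constant number of $O(\log n)$-bit messages suffices for error $O(1/\varepsilon)$ [BBGN20, GMPV20]. Under pure differential privacy, Cheu and Yan [CY21] obtained the same error with polynomially many messages. The best published bound we know is $O(\log^3 n/\varepsilon)$ messages in expectation, or $O(\log n/\varepsilon)$ when the inputs are bits [GKM24]. This leaves a wide gap between the two kinds of privacy.

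> How few messages suffice to compute bounded sums with error $O(1/\varepsilon)$ under pure differential privacy?

**Our Contributions.** We show that $O(\log\log n+\log(1/\varepsilon))$ messages of $O(\log n)$ bits suffice (Theorem 5.1). For any fixed $\gamma\in(0,1]$, the protocol can be made private whenever $\gamma n$ users are honest, and its mean squared error is then at most $(2+o(1))/(\gamma\varepsilon^2)$. For constant $\varepsilon$, the number of messages is exponentially smaller than in [GKM24], even for binary inputs.

The construction has three stages. In Section 3 we build an aggregator with a weak guarantee: the likelihoods of a transcript under any two inputs differ by a factor of at most $\exp(n/\mathrm{polylog}\,n)$. In Section 4 we use it a constant number of times to get a much sharper guarantee: moving value from one user to another barely changes the likelihood of any transcript. In Section 5 we show that this is enough to simulate the discrete Laplace mechanism.

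The result is asymptotic, and our constants are large. We do not prove a matching lower bound.

### 1.1 Prior Work

Table 1 compares our result with earlier protocols.

| Inputs | Source | Error | Messages per user | Privacy |
|---|---|---|---|---|
| $\{0,1\}$ | [GGK+20] | $\tilde O(\varepsilon^{-3/2})$ | $O(\log n/\varepsilon)$ | Pure |
| $\{0,1\}$ | [GKM24] | $O(1/\varepsilon)$ | $O(\log n/\varepsilon)$, expected | Pure |
| $[0,1]$ | [BBGN20, GMPV20] | $O(1/\varepsilon)$ | $O(1+\log(1/\delta)/\log n)$ | Approximate |
| $[0,1]$ | [GGK+20] | $\tilde O(\varepsilon^{-3/2})$ | $O_\varepsilon(\log^3 n)$ | Pure |
| $[0,1]$ | [CY21] | $O(1/\varepsilon)$ | $\mathrm{poly}(n)$ | Pure |
| $[0,1]$ | [GKM24] | $O(1/\varepsilon)$ | $O(\log^3 n/\varepsilon)$, expected | Pure |
| $[0,1]$ | **Theorem 5.1** | $O(1/\varepsilon)$ | $O(\log\log n+\log(1/\varepsilon))$ | Pure |

*Table 1: Summation in the shuffle model. The earlier pure protocols use shorter messages than ours. For constant $\varepsilon$, we also reduce the total number of bits for real inputs, but not for binary inputs.*

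On the negative side, Balcer and Cheu [BC20] show that pure protocols with one message per user are no stronger than local protocols. Ghazi et al. [GGK+20] show that accurate pure protocols send $\Omega_\varepsilon(\sqrt{\log n})$ bits per user. That bound does not limit the number of long messages.

We follow the plan of Balle, Bell, Gascón, and Nissim [BBGN19] and of Cheu and Yan: build an aggregator from the shuffler, then give it inputs perturbed by Pólya noise. Cheu and Yan made this plan compatible with pure privacy by measuring security with likelihood ratios. Sending additive shares through a shuffler is due to Ishai, Kushilevitz, Ostrovsky, and Sahai [IKOS06]. Mixing in a rare branch to cover extreme transcripts appears in [GGK+20, CY21, GKM24].

Ghazi et al. [GGK+20] observed that pure privacy forces a randomizer's generating functions on different inputs to have bounded ratio. We use this condition as a design goal, and we prove a weak converse by classical exponential tilting. Our other standard ingredients are random small-bias sets [NN93, AR94], expander decoding [SS96, XH07], and the switching method from the study of random graphs.

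## 2 Preliminaries

As in [CY21], the *log-likelihood-ratio distance* $\mathrm{LLR}(P,P')$ between discrete distributions is the least $\Delta$ such that $e^{-\Delta}P(y)\le P'(y)\le e^{\Delta}P(y)$ for all $y$. It satisfies the triangle inequality and does not increase under post-processing.

For $\lambda\in(0,1)$, the distribution $\mathrm{DLap}(\lambda)$ gives each integer $y$ mass proportional to $\lambda^{|y|}$. For $s>0$, the distribution $\mathrm{Polya}(s,\lambda)$ on the nonnegative integers has probability generating function $((1-\lambda)/(1-\lambda z))^s$. The following properties are immediate from this formula.

**Fact 2.1.** $\mathrm{Polya}(s,\lambda)$ has mass $(1-\lambda)^s$ at zero and variance $s\lambda/(1-\lambda)^2$. The parameter $s$ adds under convolution. The difference of two independent $\mathrm{Polya}(1,\lambda)$ samples has distribution $\mathrm{DLap}(\lambda)$.

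Throughout, we fix an honest fraction $\gamma\in(0,1]$ and an integer $b\ge3$, which controls the failure probability. Implicit constants, and the meaning of "large," depend only on $\gamma$ and $b$.

### 2.1 The Shuffle Model

In a symmetric shuffle protocol $(R,A)$, each user applies the randomizer $R$ to their input, using independent private coins. The analyzer $A$ receives all messages in uniformly random order, which is equivalent to receiving their histogram. We write $R^h(\vec x)$ for the histogram produced by $h$ independent calls on $x_1,\dots,x_h$. To run several randomizers *in parallel*, we label their messages, so that the analyzer receives a separate histogram for each.

**Definition 2.2.** A protocol for $n$ users is *$(\varepsilon,\gamma)$-robustly differentially private* if
$$\mathrm{LLR}(R^h(\vec x),R^h(\vec x\,'))\le\varepsilon$$
for every integer $h\in[\gamma n,n]$ and all $\vec x,\vec x\,'$ of length $h$ that differ in one coordinate.

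Here $h$ is the number of honest users. Adding the messages of corrupt users is post-processing, so $\gamma=1/2$ gives the robust privacy of [CY21]. Accuracy, as in that work, is measured when everyone is honest.

### 2.2 Correctness and Security of Aggregators

An *aggregator* is a randomizer whose inputs lie in a finite abelian group. It is *$q$-correct for $N$ calls* if some decoder recovers $\sum_i v_i$ from $R^N(\vec v)$ with probability at least $1-q$, for every $\vec v$. We use two notions of security.

**Definition 2.3.** An aggregator is *$\Delta$-coarsely hiding for $N$ calls* if $\mathrm{LLR}(R^h(\vec v),R^h(\vec v\,'))\le\Delta$ for all $h\le N$ and all $\vec v,\vec v\,'$ of length $h$.

**Definition 2.4.** An aggregator is *$\alpha$-locally secure* if
$$\mathrm{LLR}(R^h(\vec v),R^h(\vec v\,'))\le\alpha\cdot|\{i:v_i\ne v'_i\}|$$
for all $h\in[\gamma n,n]$ and all $\vec v,\vec v\,'$ of length $h$ with the same sum.

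### 2.3 Generating Functions and Fourier Analysis

If $(y_1,\dots,y_k)$ is a random tuple of messages from an alphabet $\mathcal Y$, its *generating function* is $f(z)=\mathbb E\prod_i z(y_i)$, defined for $z:\mathcal Y\to[0,\infty)$.

For functions on a finite abelian group, means and norms refer to the uniform distribution. We write $(z*z')(v)=\mathbb E_y\,z(y)z'(v-y)$ and $\hat z(\chi)=\mathbb E[z\bar\chi]$. By *$k$ shares of $v$* we mean a uniformly random $k$-tuple with sum $v$. Its generating function is
$$z^{*k}(v)=\sum_\chi\hat z(\chi)^k\chi(v).$$
If $z\ge0$ and $\mathbb Ez=1$, then $|\hat z(\chi)|\le1$ and $\sum_{\chi\ne1}|\hat z(\chi)|^2=\mathbb Ez^2-1$.

A *twin* is a pair $(u,u)$ with $u$ uniform. Its generating function is $\mathbb Ez^2$.

## 3 Creating a Coarse Aggregator from Shuffling

In this section we build a coarsely hiding aggregator over $G=\mathbb Z_p$. Most of the work goes into making its generating function nearly independent of its input.

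### 3.1 Setup and Intuition

**A First Attempt.** Suppose each of $N$ calls sends $2d$ shares of its input $v$. Normalize $\mathbb Ez=1$ and let $T=\mathbb Ez^2$. When $T\le3/2$, the generating function is within $2^{-d}$ of $1$ for every $v$. For larger $T$, it can depend heavily on $v$.

We can cover large $T$ with a noise branch that ignores $v$ and sends twins, since each twin multiplies the branch's contribution by $T$. But noise destroys the sum, so the branch must have probability below $1/N$. At $T=2$, it then needs about $\log N$ twins to make a difference.

**Correcting the Attempt.** Noise can be far more frequent if the analyzer is able to remove it. With probability $1/\mathrm{poly}(\theta)$, a call will mask its input with a function of a short random seed. It reports the seed in shares, through a linear sketch from which sparse vectors can be recovered.

This branch hides $v$ unless $z$ has second moment above $\theta$ on the messages involved. In that case a constant number of twins gains a large power of $\theta$. This lets a much rarer branch take over, with a longer seed that copes with second moments up to $\theta^2$. After $O(\log\log N)$ squarings, the branch is so rare that its noise need not be removed.

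**Parameters.** Let $N$ be large and $2\le p\le N^{1/100}$. Let $\theta$ be a power of two with
$$(\ln N)^7\le\theta\le N^{1/100}.\tag{1}$$
Put $\theta_1=\theta$ and $\theta_{j+1}=\theta_j^2$. Let $L$ be the last index with $\theta_L\le N^{1/20}$, so that $\theta_L>N^{1/40}$ and $L=O(\log\log N)$. Set
$$r=36(b+5),\qquad w=40(b+3)+2,$$
$$d_0=0,\qquad d_j=24\log_2\theta+(j-1)w\quad(1\le j\le L+1),\qquad d=d_{L+1}+1.$$
Define probabilities $\pi_j=\theta_j^{-10}$ for $j\in[L]$ and $\pi_{L+1}=\pi_\bot=N^{-b-3}$. Let $\pi_0$ be the remaining probability.

The seeds at level $j\in[L]$ lie in an $\mathbb F_2$-vector space $V_j$ of size $\theta_j^5$. We fix, once and for all, mask maps as in the next claim.

**Claim 3.1.** For each $j\in[L]$ there is a map $\phi_j:V_j\to G$ with $\phi_j(0)=0$ such that
$$\big|\mathbb E_{t\in V_j}\,\chi(\phi_j(t))\psi(t)\big|\le\theta_j^{-2}$$
for every nontrivial character $\chi$ of $G$ and every character $\psi$ of $V_j$.

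The proof is in Appendix A.1.

Let $c_0$ be the largest power of two that is at most $N$, and let $c_j=c_0/\theta_j^8$. Level $j$ has $r$ tables, each with $c_j$ *cells*. The alphabet $\mathcal Y$ is the disjoint union of one copy of $G$, called the *main pool*, and one copy of $V_j$ for every cell of every level $j$. Its size is
$$K=p+\sum_{j=1}^L rc_j\theta_j^5\le 3rN/\theta^3.$$
A call sends one address and exactly $k=2d+2wrL=O(\log\theta)$ elements of $\mathcal Y$.

> **Algorithm 1: the aggregator $B$, on input $v\in G$.**
>
> 1. Draw a uniform *address* $\iota\in\{0,\dots,c_0-1\}^r$ and send it as a separate message. At level $j$, the call's cell in table $\ell$ is number $\iota_\ell\bmod c_j$.
> 2. Draw a *height* $J\in\{0,\dots,L+1,\bot\}$ with probabilities $\pi_J$. If $J=\bot$, send $k$ independent uniform elements of $\mathcal Y$ and stop.
> 3. If $J=0$, set $e=0$. If $J\in[L]$, draw a uniform seed $t\in V_J$ and set $e=\phi_J(t)$. If $J=L+1$, draw $e\in G$ uniformly.
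> 4. Send $d_J$ independent twins to the main pool. Send $2(d-d_J)$ more elements there, uniform subject to all $2d$ elements summing to $v+e$.
> 5. For every level $j\in[L]$, and independently for each of the call's $r$ cells at that level, send to the cell:
>    - $w$ independent twins, if $j<J$;
>    - $2w$ shares of $t$, if $j=J$;
>    - $2w$ shares of $0$, if $j>J$.

### 3.2 Rigorous Analysis

**Theorem 3.2.** The aggregator $B$ sends $O(\log\theta)$ messages of $O(\log N)$ bits. For $N$ calls, it is $N^{-b-1}$-correct with a polynomial-time decoder, and it is $(8N/\theta)$-coarsely hiding.

*Proof.* **Correctness.** Except with probability $2N^{-b-2}$, no call has height $L+1$ or $\bot$. Let $t_i^{(j)}$ be the seed of call $i$ if its height is $j$, and $0$ otherwise. Twins sum to zero in $V_j$. The messages in a level-$j$ cell therefore add up to the sum of $t_i^{(j)}$ over the calls that use the cell. Appendix A.2 proves the following by expander decoding.

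**Claim 3.3.** Except with probability $2LN^{-b-2}$, a polynomial-time algorithm recovers the multiset $\{t_i^{(j)}\}_{i\in[N]}$ for every $j\in[L]$ from these sums and the multiset of addresses.

The decoder adds the messages in the main pool and subtracts $\sum_{i,j}\phi_j(t_i^{(j)})$. The result is $\sum_iv_i$, and the total failure probability is at most $N^{-b-1}$.

**Hiding.** Let $f_{\iota,v}$ be the generating function of the $k$ messages in $\mathcal Y$, given address $\iota$ and input $v$. We need two claims. The first is proved below, and the second in Appendix A.3.

**Claim 3.4.** For all $\iota,v,v'$ and all $z\ge0$, we have $f_{\iota,v}(z)\le e^{7/\theta}f_{\iota,v'}(z)$.

**Claim 3.5.** For $i\in[h]$, let $P_i,P_i'$ be distributions on $\mathcal Y^k$ whose generating functions satisfy $f'_i\le e^\beta f_i$ everywhere. Suppose each $P_i$ gives every tuple mass at least $e^{-\Lambda}$. Let $P$ and $P'$ be the distributions of the histogram of $h$ independent tuples drawn from the respective families. Then every histogram $H$ of $hk$ messages satisfies
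$$P'(H)\le P(H)\cdot\exp\Big(\beta h+(\Lambda+\ln(hk))\,k\sqrt{Kh}+K\ln(hk+1)\Big).$$

Fix $h\le N$ and two input vectors, and condition on the address of every call. Because of the height $\bot$, Claim 3.5 applies with $\Lambda=(b+3)\ln N+k\ln K=O(\log^2N)$. Claim 3.4 allows $\beta=7/\theta$. By (1), the exponent is at most
$$\frac{7N}{\theta}+O\Big(\frac{N\log^3N}{\theta^{3/2}}\Big)\le\frac{8N}{\theta}.$$
Addresses are independent of the inputs. The bound therefore survives summing over all address assignments consistent with the observed multiset of addresses. Exchanging the two input vectors gives the reverse bound. ∎

*Proof of Claim 3.4.* The height $\bot$ contributes a nonnegative term that does not depend on $v$, so we may omit it. By continuity we may assume $z>0$. Every other height sends $2d$ messages to the main pool and $2w$ to each of the call's cells. Rescaling $z$ on the main pool or on a cell thus multiplies all terms by a common factor. So we may assume that $z$ has mean $1$ on each of them.

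Let $z_0$ be the restriction of $z$ to the main pool. Let $z_{j,\ell}$ be its restriction to the call's cell in table $\ell$ of level $j$. Define
$$T_0=\mathbb Ez_0^2,\qquad T_j=\prod_{\ell=1}^r\mathbb Ez_{j,\ell}^2,\qquad W_j(t)=\prod_{\ell=1}^rz_{j,\ell}^{*2w}(t),\qquad U_j=W_j(0).$$

**The cells.** Level $j$ contributes a factor $T_j^w$ if $j<J$, a factor $W_j(t)$ if $j=J$, and a factor $U_j$ if $j>J$.

Characters of $V_j$ are real, so $z_{j,\ell}^{*2w}$ has nonnegative Fourier coefficients. Its trivial coefficient is $1$, and its coefficients sum to at most $\mathbb Ez_{j,\ell}^2$. It follows that $W_j$ has nonnegative Fourier coefficients, that they sum to $U_j$, and that
$$1\le\mathbb EW_j\le U_j\le T_j.\tag{2}$$

**The main pool.** At height $J$ with mask $e$, the main pool contributes the factor
$$T_0^{d_J}\Big(1+\sum_{\chi\ne1}a_{J,\chi}\,\chi(v+e)\Big),\quad\text{where}\quad a_{J,\chi}=\hat z_0(\chi)^{2(d-d_J)}\Big(\frac{\mathbb E_u\,z_0(u)^2\chi(-2u)}{T_0}\Big)^{d_J}.$$
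The last parenthesis has modulus at most $1$, and $d-d_J\ge1$. Hence
$$\sum_{\chi\ne1}|a_{J,\chi}|\le T_0-1,\qquad\sum_{\chi\ne1}|a_{0,\chi}|\le(T_0-1)^d.\tag{3}$$

**The contribution of each height.** For $0\le J\le L+1$, put
$$Q_J=\pi_J\,T_0^{d_J}\prod_{1\le j<J}T_j^w\prod_{J<j\le L}U_j,\qquad Q=\max_JQ_J.$$
Also put $X_J=T_0T_J$ for $J\in[L]$, and $X_{L+1}=U_{L+1}=1$.

Height $L+1$ contributes exactly $Q_{L+1}$, because its mask is uniform. Height $0$ contributes $Q_0+E_0(v)$, where (3) gives
$$|E_0(v)|\le Q_0\min\{T_0,(T_0-1)^d\}.\tag{4}$$
For $J\in[L]$, expand $W_J$ in characters and average over the seed. Height $J$ contributes $Q_J\,\mathbb EW_J+E_J(v)$, where
$$E_J(v)=Q_J\sum_{\chi\ne1}\sum_\psi a_{J,\chi}\,\chi(v)\,\widehat W_J(\psi)\;\mathbb E_t\,\chi(\phi_J(t))\psi(t).$$
By Claim 3.1, (2), and (3),
$$|E_J(v)|\le\theta_J^{-2}X_JQ_J.\tag{5}$$
The generating function is therefore $S+\sum_{J=0}^LE_J(v)$, where $S$ does not depend on $v$. By (2), $S\ge Q$.

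**Larger heights cover the errors.** We show by downward induction that
$$X_JQ_J\le\theta_JQ\qquad(1\le J\le L+1).\tag{6}$$
This is immediate when $X_J\le\theta_J$, and in particular when $J=L+1$. Suppose instead that $J\le L$ and $X_J>\theta_J$. We have
$$\frac{Q_{J+1}}{Q_J}=\frac{\pi_{J+1}}{\pi_J}\cdot\frac{X_J^w}{U_{J+1}}\ge\frac{\pi_{J+1}X_J^w}{X_{J+1}}.$$
Moreover $\pi_{J+1}\ge\theta_J^{2-w}$. For $J<L$ this holds because $\pi_{J+1}=\theta_J^{-20}$, and for $J=L$ because $\theta_L^{w-2}>N^{b+3}$. The induction hypothesis now gives
$$X_JQ_J\le\frac{X_{J+1}Q_{J+1}}{\pi_{J+1}X_J^{w-1}}\le\frac{\theta_J^2Q}{\theta_J}=\theta_JQ.$$
Together, (5) and (6) show that $|E_J(v)|\le Q/\theta_J$ for $J\in[L]$.

It remains to treat height $0$. If $T_0\le3/2$, then (4) gives $|E_0(v)|\le2^{-d}Q\le Q/\theta$. Otherwise $T_0^{d_1}\ge\theta^{12}$, so $Q_1/Q_0\ge\theta^2/T_1$. Then (4) and (6) give
$$|E_0(v)|\le T_0Q_0\le\theta^{-2}X_1Q_1\le Q/\theta.$$

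**Wrapping up.** Since $\sum_J1/\theta_J\le2/\theta$, the errors total at most $3S/\theta$ in absolute value. The ratio between any two inputs is at most $(1+3/\theta)/(1-3/\theta)\le e^{7/\theta}$. ∎

### 3.3 An Impossibility Result for Additive Encodings

For constant $\varepsilon$, the protocol of [CY21] and the counting protocol of [GGK+20] encode the input in the sum of a user's messages, except with probability $n^{-\Omega(1)}$. We note here that no such encoding reaches our message count, however long its messages are. This explains why Algorithm 1 applies masks so often. The observation is not used elsewhere.

We rely on the following result [GGK+20, Section 4]. Suppose a symmetric shuffle protocol is $O(1)$-differentially private and its randomizer sends $k$ messages from an alphabet of size $K\ge2$. Then the multisets $R(0)$ and $R(1)$ have statistical distance at most $1-2^{-O(k^2\log K)}$.

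**Claim 3.6.** Consider a symmetric $O(1)$-differentially private shuffle protocol with $k$ messages per user. Suppose there are message weights in $\mathbb R/\mathbb Z$, and points $a_0,a_1\in\mathbb R/\mathbb Z$ at distance at least $2/5$, with the following property. For $x\in\{0,1\}$, the total weight of $R(x)$ is within $1/8$ of $a_x$ with probability $1-n^{-\Omega(1)}$. Then $k=\Omega(\sqrt{\log n/\log\log n})$.

*Proof.* Replace each message by its weight, rounded down to a multiple of $1/(16k)$. This preserves privacy and leaves an alphabet of size $16k$. It moves the total weight by less than $1/16$, so the two inputs still yield multisets at statistical distance $1-n^{-\Omega(1)}$. The cited result gives $k^2\log(16k)=\Omega(\log n)$. ∎

## 4 Creating a Locally Secure Aggregator from a Coarse One

We now sharpen the guarantee of Theorem 3.2, at the cost of a constant factor in messages. In this section $N=16n$, and $p,\theta,B$ are as in Section 3.

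### 4.1 Setup and Intuition

Call the inputs to $B$ *letters*. We use only two facts about the likelihood of a transcript. It is symmetric in the letters, and it varies by a factor of at most $e^{8N/\theta}$.

Users will send random zero-sum triples of letters along with their inputs. By symmetry, two users can trade value by exchanging letters with two suitable triples, and the likelihood does not change. The bound on the likelihood ensures that the triples remain nearly uniform in statistical distance given any transcript, so that suitable triples are plentiful.

Statistical distance does not rule out a few heavily overrepresented triples. To control these, each user also sends four test triples, which are forced to coincide half of the time. The frequency of this event is a coarse statistic, yet it will bound a fourth moment.

A *triple* is an element $(a,c,-a-c)$ of $G^3$. We identify it with $(a,c)\in G^2$.

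> **Algorithm 2: the aggregator $C$, on input $y\in G$.**
>
> 1. Draw a uniform *plain triple*.
> 2. Toss a fair coin. On heads, draw four independent uniform *test triples*. On tails, let the test triples be four copies of one uniform triple.
> 3. Call $B$ independently on $y$ and on each of the fifteen letters of these triples. Send all resulting messages, with no label to distinguish the sixteen calls.

The sixteen letters sum to $y$, so $C$ is $N^{-b-1}$-correct for $n$ calls.

### 4.2 Rigorous Analysis

**Theorem 4.1.** Let $n$ be large and $\alpha\in[n^{-2},1]$. There are a modulus $m\in[n^4,n^8]$ and an $\alpha$-locally secure aggregator over $\mathbb Z_m$ that is $(n^{-b}/2)$-correct for $n$ calls. It sends $O(\log\log n+\log(1/\alpha))$ messages of $O(\log n)$ bits and has a polynomial-time decoder.

The main step shows that $C$ hides, in the $L^2$ sense, how a sum is divided between two users.

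**Lemma 4.2.** Fix $h\in[\gamma n,n]$, elements $u,y_3,\dots,y_h\in G$, and a histogram $H$ that $h$ calls of $C$ can produce. Let
$$g(y)=\Pr[C^h(y,u-y,y_3,\dots,y_h)=H].$$
Then $\|g/\mathbb Eg-1\|_2\le\theta^{-1/5}$.

*Proof.* Draw $Y\in G$ uniformly and give the first two users the inputs $Y$ and $u-Y$. An *outcome* specifies $Y$ and all the triples and coins of Algorithm 2. Write $\Pr_*$ and $\mathbb E_*$ for the distribution of the outcome conditioned on the histogram being $H$. Then
$$\bar g(y):=g(y)/\mathbb Eg=p\Pr{}_*[Y=y].$$

The likelihood of $H$ given an outcome depends only on the multiset of the $16h$ letters. By Theorem 3.2, it is positive and varies by a factor of at most $e^{128n/\theta}$. This has two consequences.

- **(a)** Two outcomes with the same multiset of letters have the same probability ratio under $\Pr_*$ as under $\Pr$.
- **(b)** Every event $\mathcal E$ satisfies $\Pr_*[\mathcal E]\le e^{128n/\theta}\Pr[\mathcal E]$.

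**A good event.** Fix disjoint sets $I_1,I_2$ of $h'=\lfloor h/2\rfloor$ users. Let $\tau_i$ be the plain triple of user $i$. For $s\in\{1,2\}$, define the empirical density
$$\nu_s(a,c)=\frac{p^2}{h'}\,\big|\{i\in I_s:\tau_i=(a,c)\}\big|.$$
Let $F$ be the fraction of users whose coin shows tails, and put $\kappa=\sqrt{100n/(\theta h')}=\Theta(\theta^{-1/2})$. Call an outcome *good* if
$$|F-\tfrac12|\le\kappa\qquad\text{and}\qquad\mathbb E_{a,c}\,(1-\nu_s(a,c))_+\le\kappa\quad\text{for }s=1,2.$$
The last quantity is a statistical distance, so it is a maximum over the $2^{p^2}$ subsets of $G^2$. By Hoeffding's inequality and (b),
$$\Pr{}_*[\text{not good}]\le 2^{p^2+2}e^{-200n/\theta}e^{128n/\theta}\le1/n,\tag{7}$$
where we used $p,\theta\le N^{1/100}$.

**A fourth moment.** Fix four distinct users, and let $\mathcal E$ be the event that their plain triples coincide. For any user $i$,
$$\Pr{}_*[\mathcal E,\ i\text{ has heads}]=\Pr{}_*[i\text{ has heads and four equal test triples}]=p^{-6}\Pr{}_*[i\text{ has tails}].$$
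Both equalities use (a). The first exchanges the four plain triples with the test triples of $i$, which preserves the prior probability. The second changes only the coin of $i$: four copies of a given triple have probability $p^{-8}$ under heads and $p^{-2}$ under tails.

Averaging over $i$ gives $\mathbb E_*[\mathbf 1_{\mathcal E}(1-F)]=p^{-6}\,\mathbb E_*F$. By (7),
$$(\tfrac12-\kappa)\big(\Pr{}_*[\mathcal E]-\tfrac1n\big)\le p^{-6}(\tfrac12+\kappa+\tfrac1n).$$
Since $p^6/n\le\kappa$, we obtain $p^6\Pr_*[\mathcal E]\le1+O(\kappa)$.

Now $\|\nu_s\|_4^4$ equals $p^6$ times the probability that four users sampled from $I_s$ with replacement have equal plain triples. Such a sample repeats a user with probability at most $6/h'$. Therefore
$$\mathbb E_*\|\nu_s\|_4^4\le1+O(\kappa).\tag{8}$$

**A switch.** Fix $y,y',c\in G$ and put $c'=c+y'-y$. For $i\in I_1$ and $j\in I_2$, compare the events
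$$\{Y=y,\ \tau_i=(y',c),\ \tau_j=(u-y',c')\}\quad\text{and}\quad\{Y=y',\ \tau_i=(y,c'),\ \tau_j=(u-y,c)\}.$$
The third letter of $\tau_i$ is the same in both, and so is the third letter of $\tau_j$. In both, the other six letters involved are $y,\,u-y,\,y',\,u-y',\,c,\,c'$. By (a), the two events are equally likely under $\Pr_*$. Summing over $i$ and $j$ yields
$$\mathbb E_*\big[\mathbf 1_{Y=y}\,\nu_1(y',c)\,\nu_2(u-y',c')\big]=\mathbb E_*\big[\mathbf 1_{Y=y'}\,\nu_1(y,c')\,\nu_2(u-y,c)\big].\tag{9}$$

Keep $y$ fixed and average (9) over uniform $(y',c)$. On the left, each of $(y',c)$ and $(u-y',c')$ is uniform on $G^2$. Nonnegative reals satisfy $xx'\ge1-(1-x)_+-(1-x')_+$, so on a good outcome the product of densities has average at least $1-2\kappa$. By (7), the left side is at least $(1-2\kappa)(\Pr_*[Y=y]-1/n)$.

For the right side, let $\rho_s(a)=(\mathbb E_c\,\nu_s(a,c)^2)^{1/2}$. Cauchy–Schwarz in $c$ bounds the average by $p^{-1}\,\mathbb E_*[\rho_1(y)\rho_2(u-y)]$. So for every $y$,
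$$\bar g(y)\le\frac{\mathbb E_*[\rho_1(y)\rho_2(u-y)]}{1-2\kappa}+\frac pn.$$

**Wrapping up.** Take $L^2$ norms in $y$. Minkowski's inequality, Cauchy–Schwarz, and the bound $\|\rho_s\|_4\le\|\nu_s\|_4$ give
$$\|\bar g\|_2\le\frac{\mathbb E_*\big[\|\nu_1\|_4\|\nu_2\|_4\big]}{1-2\kappa}+\frac pn\le1+O(\kappa).$$
The last step uses Hölder's inequality and (8). Since $\mathbb E\bar g=1$, we conclude that $\|\bar g-1\|_2^2=O(\theta^{-1/2})$. For large $n$ this is at most $\theta^{-2/5}$. ∎

*Proof of Theorem 4.1.* Let $\theta$ be the least power of two that is at least
$$\max\{(\ln N)^7,\ (2400/\alpha)^{1/400}\}.$$
It satisfies (1), and $\log\theta=O(\log\log n+\log(1/\alpha))$.

We first work over $G=\mathbb Z_p$. Each user splits their input into $2000$ shares and sends them through $2000$ parallel copies of $C$. The decoder adds the $2000$ decoded sums.

Consider two input vectors with the same sum that differ in two coordinates, which we may take to be the first two. Let $u_j$ be the sum of the $j$th shares of users $1$ and $2$. The vector $(u_j)$ is independent of the shares of user $1$, and its distribution depends only on $v_1+v_2$. Condition on it and on the shares of users $3,\dots,h$. The probability of any possible tuple of histograms is then
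$$(g_1*\dots*g_{2000})(v_1),$$
where $g_j$ is the function of Lemma 4.2 for copy $j$. These functions do not depend on $v_1$ or $v_2$. With $\bar g_j=g_j/\mathbb Eg_j$, Parseval's identity and Cauchy–Schwarz give
$$\big|(\bar g_1*\dots*\bar g_{2000})(v_1)-1\big|\le\sum_{\chi\ne1}\prod_j\big|\widehat{\bar g_j}(\chi)\big|\le\prod_j\|\bar g_j-1\|_2\le\theta^{-400}\le\frac{\alpha}{2400}.$$
The two conditional distributions are therefore at LLR distance at most $\alpha/800$. Averaging over the conditioning preserves this bound.

To enlarge the modulus, choose $800$ distinct primes in $[n^{1/200},n^{1/100}]$. They exist for large $n$ by Bertrand's postulate. Let $m$ be their product, and run the above aggregator in parallel modulo each prime. By the Chinese remainder theorem, the sum modulo $m$ is recovered except with probability $800\cdot2000\cdot N^{-b-1}\le n^{-b}/2$.

A sum-preserving change of two coordinates now costs at most $\alpha$ in LLR distance. Two vectors with equal sums that differ in $D$ coordinates are joined by at most $D$ such changes, which proves local security. Each user makes a constant number of calls to Algorithm 1, so the message bound follows from Theorem 3.2. ∎

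## 5 Pure DP Sums from Locally Secure Aggregation

We finish by adding Pólya noise, as in [BBGN19, CY21]. Local security is weaker than the security used in [CY21], because its cost grows with the number of inputs that change. However, only $O(\log n)$ users typically have nonzero noise. We add a very rare uniform term so that this remains true after conditioning on any value of the total noise.

Set
$$\varepsilon'=\Big(1-\frac1{\ln n}\Big)\varepsilon,\qquad\alpha=\frac{\varepsilon}{(\ln n)^3},\qquad\lambda=e^{-\varepsilon'/n^2},\qquad h_0=\lceil\gamma n\rceil.$$
Let $\Sigma$ be the aggregator of Theorem 4.1 for this $\alpha$, and let $m$ be its modulus.

> **Algorithm 3: the randomizer $R$, on input $x_i\in[0,1]$.**
>
> 1. Set $v_i=\lfloor n^2x_i\rfloor$.
> 2. Draw independent $\eta_i^+,\eta_i^-\sim\mathrm{Polya}(1/h_0,\lambda)$.
> 3. With probability $n^{-b-2}$, draw $\xi_i\in\mathbb Z_m$ uniformly. Otherwise set $\xi_i=0$.
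> 4. Set $\zeta_i=\eta_i^+-\eta_i^-+\xi_i\bmod m$, and send the messages of $\Sigma(v_i+\zeta_i)$.

> **Algorithm 4: the analyzer $A$.**
>
> 1. Run the decoder of $\Sigma$, and represent its output by an integer $y\in(-m/2,m/2]$.
> 2. Return the point of $[0,n]$ closest to $y/n^2$.

**Theorem 5.1.** Fix $\gamma\in(0,1]$ and an integer $b\ge3$. For all large $n$ and all $\varepsilon\in[1/n,1]$, the symmetric shuffle protocol $(R,A)$ has the following properties.

1. It is $(\varepsilon,\gamma)$-robustly differentially private.
2. Every user always sends $O(\log\log n+\log(1/\varepsilon))$ messages of $O(\log n)$ bits. The analyzer runs in polynomial time.
3. On every input, the mean squared error is at most $(2+o(1))/(\gamma\varepsilon^2)$. For every $q\in(0,1/2)$, the error is $O(\frac1\varepsilon\log\frac1q)$ with probability at least $1-q-n^{-b}$.

For $\varepsilon<1/n$, the constant estimate $0$ already has error below $1/\varepsilon$.

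*Proof.* The second property follows from Theorem 4.1.

**Robust Privacy.** Suppose $h\ge h_0$ users are honest. Let $Z=\sum_{i\le h}\zeta_i\in\mathbb Z_m$, and let $D$ count the indices $i\le h$ with $\zeta_i\ne0$. By Fact 2.1, $Z$ has an independent $\mathrm{DLap}(\lambda)$ summand. Hence for all $s\in\mathbb Z_m$ and all integers $|\Delta|\le n^2$,
$$\Pr[Z=s]\le e^{\varepsilon'}\Pr[Z=s+\Delta].\tag{10}$$

Fact 2.1 also gives
$$\Pr[\zeta_i\ne0]\le\frac2{h_0}\ln\frac1{1-\lambda}+n^{-b-2}=O\Big(\frac{\log n}{n}\Big).$$
By independence, $\mathbb Ee^D\le e^{2\mathbb ED}=n^{O(1)}$. The term $\xi_1$ ensures that $\Pr[Z=s]\ge n^{-b-2}/m\ge n^{-b-10}$ for every $s$. So there is a constant $c$ with $\mathbb E[e^D\mid Z=s]\le n^c$ for every $s$. Jensen's inequality then gives
$$\mathbb E[e^{\alpha D}\mid Z=s]\le n^{c\alpha},\qquad\mathbb E[e^{-\alpha D}\mid Z=s]\ge n^{-c\alpha}.\tag{11}$$

Let $\vec x,\vec x\,'$ differ in one coordinate, which we may take to be the first. Their encodings differ there by some $\Delta=v_1'-v_1$ with $|\Delta|\le n^2$. Fix a histogram $H$ and define
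$$F_s=\Pr[\Sigma^h(v_1+s,v_2,\dots,v_h)=H].$$
When $Z=s$, the vector $\vec v+\vec\zeta$ has the same sum as $(v_1+s,v_2,\dots,v_h)$ and differs from it in at most $D+1$ coordinates. By local security, its likelihood for $H$ is within a factor $e^{\alpha(D+1)}$ of $F_s$. In the same way, the likelihood for $\vec v\,'+\vec\zeta$ is within that factor of $F_{s+\Delta}$.

By (11), the probabilities of $H$ under $\vec x$ and $\vec x\,'$ are thus within a factor $e^{\alpha}n^{c\alpha}$ of
$$\sum_s\Pr[Z=s]\,F_s\qquad\text{and}\qquad\sum_s\Pr[Z=s]\,F_{s+\Delta},$$
respectively. By (10), these two sums are within a factor $e^{\varepsilon'}$ of each other. For large $n$,
$$\mathrm{LLR}(R^h(\vec x),R^h(\vec x\,'))\le\varepsilon'+2\alpha(1+c\ln n)\le\varepsilon.$$

**Accuracy.** Let $W=n^{-2}\sum_{i\le n}(\eta_i^+-\eta_i^-)$, which has mean zero. Since $e^{-a}/(1-e^{-a})^2\le a^{-2}$ for $a>0$, Fact 2.1 gives
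$$\mathrm{Var}(W)=\frac{2n}{h_0}\cdot\frac{\lambda}{n^4(1-\lambda)^2}\le\frac{2}{\gamma\varepsilon'^2}.$$
At $z=\lambda^{-1/2}$, the probability generating function of $\sum_i\eta_i^+$ equals $(1+\sqrt\lambda)^{n/h_0}\le2^{1/\gamma}$. The same holds for $\sum_i\eta_i^-$. By Markov's inequality, for every $\tau>0$,
$$\Pr[|W|>\tau]\le2^{1+1/\gamma}e^{-\varepsilon'\tau/2}.\tag{12}$$

Consider the event that decoding succeeds, every $\xi_i$ is zero, and $|W|\le n^2/4$. It fails with probability at most
$$n^{-b}/2+n^{-b-1}+e^{-\Omega(n)}\le n^{-b}.$$
On this event, $|\sum_iv_i+n^2W|\le n^3+n^4/4<m/2$, so there is no wraparound and $y/n^2=\sum_iv_i/n^2+W$.

Rounding changes the sum of the inputs by a deterministic amount of at most $1/n$, and projecting onto $[0,n]$ cannot increase the error. The tail bound in the theorem now follows from (12). The error never exceeds $n$, so the mean squared error is at most
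$$\frac2{\gamma\varepsilon'^2}+\frac1{n^2}+n^{2-b}=\frac{2+o(1)}{\gamma\varepsilon^2}.\qquad∎$$

## 6 Conclusion and Open Questions

For constant $\varepsilon$, the accuracy of the Laplace mechanism is attainable under pure shuffle privacy with $O(\log\log n)$ messages per user.

The main open question is whether a constant number suffices. Our construction spends a constant number of messages on each of the scales $\theta,\theta^2,\theta^4,\dots$, and we do not know how to share messages between scales. A general lower bound would have to go beyond Claim 3.6 and handle analyzers like ours. It is also open whether the $\log(1/\varepsilon)$ term is necessary, and whether the constants can be made practical.

## References

- [AR94] N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 1994.
- [BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. Differentially private summation with multi-message shuffling. arXiv:1906.09116, 2019.
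- [BBGN20] B. Balle, J. Bell, A. Gascón, K. Nissim. Private summation in the multi-message shuffle model. CCS 2020.
- [BC20] V. Balcer, A. Cheu. Separating local & shuffled differential privacy via histograms. ITC 2020.
- [BEM+17] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.
- [CSU+19] A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
- [CY21] A. Cheu, C. Yan. Pure differential privacy from secure intermediaries. arXiv:2112.10032, 2021.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [GGK+20] B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, A. Velingker. Pure differentially private summation from anonymous messages. ITC 2020. Section numbers refer to arXiv:2002.01919.
- [GKM24] B. Ghazi, R. Kumar, P. Manurangsi. Pure-DP aggregation in the shuffle model: Error-optimal and communication-efficient. ITC 2024. Bounds are quoted from arXiv:2305.17634.
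- [GMPV20] B. Ghazi, P. Manurangsi, R. Pagh, A. Velingker. Private aggregation from fewer anonymous messages. EUROCRYPT 2020.
- [IKOS06] Y. Ishai, E. Kushilevitz, R. Ostrovsky, A. Sahai. Cryptography from anonymity. FOCS 2006.
- [NN93] J. Naor, M. Naor. Small-bias probability spaces: Efficient constructions and applications. *SIAM Journal on Computing*, 1993.
- [SS96] M. Sipser, D. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 1996.
- [XH07] W. Xu, B. Hassibi. Efficient compressive sensing with deterministic guarantees using expander graphs. ITW 2007.

## A Deferred Proofs for Section 3

### A.1 The Mask Maps

*Proof of Claim 3.1.* Choose $\phi_j(t)$ independently and uniformly for each $t\ne0$. Fix $\chi\ne1$ and $\psi$. The terms of $\sum_{t\ne0}\chi(\phi_j(t))\psi(t)$ are independent, with mean zero and modulus one. By Hoeffding's inequality, the real and imaginary parts of the sum are both at most $\theta_j^3/2$ in absolute value, except with probability $4e^{-\theta_j/8}$.

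In that case, including $t=0$ gives a sum of modulus at most $1+\theta_j^3/\sqrt2\le\theta_j^3$, as required. There are fewer than $p\theta_j^5$ pairs $(\chi,\psi)$, and $4p\theta_j^5e^{-\theta_j/8}<1/2$ by (1). So a suitable map exists. Since the condition can be checked exhaustively, one can be found in expected time polynomial in $N$. ∎

### A.2 Recovering the Seeds

*Proof of Claim 3.3.* Fix a level $j$. We have $N\pi_j\ge\sqrt N$. By a Chernoff bound, at most $s_0=2N\theta_j^{-10}$ calls have height $j$, except with probability $e^{-\sqrt N/3}$.

**Expansion.** We show that every set of $s$ calls with $1\le s\le N\theta_j^{-9}$ uses more than $3rs/4$ cells of level $j$, except with probability $N^{-b-2}$.

Put $x=s/N$, and reveal the $rs$ cell choices of a fixed set one at a time. Each repeats an earlier choice with probability at most $s/c_j\le2x\theta_j^8\le2x^{1/9}$. A violation needs at least $rs/4$ repeats. The probability that some set of size $s$ is a violation is therefore at most
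$$(e/x)^s\,2^{rs}\,(2x^{1/9})^{rs/4}=\big(e\,2^{5r/4}x^{b+4}\big)^s\le x^{(b+3)s}\le N^{-b-3}.$$
Here we used that $x\le\theta^{-9}$ is small, and that $(s/N)^s\le1/N$ for $1\le s\le N/e$. Summing over $s$ proves the expansion property.

**Decoding.** Assume that both the sparsity and expansion properties hold. List the addresses in any order, and keep an estimate of the seed for each, initially zero. The *residual* of a cell is its true sum minus the sum of the estimates of its calls. While some call has the same nonzero residual $a$ in more than $r/2$ of its cells, add $a$ to that call's estimate.

Each step clears more than $r/2$ nonzero residuals and alters fewer than $r/2$ other cells. The number of nonzero residuals thus falls at every step, so there are at most $rs_0$ steps. The set $S$ of calls with a wrong estimate consequently always has size at most $(r+1)s_0\le N\theta_j^{-9}$.

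Suppose $S$ is nonempty. Its $r|S|$ choices cover more than $3r|S|/4$ cells, so more than $r|S|/2$ cells are used by exactly one member of $S$. Some member has more than $r/2$ such cells, and each of them has that member's error as its residual. So the algorithm stops only when $S$ is empty.

A union bound over the $L$ levels completes the proof. ∎

### A.3 From Generating Functions to Probabilities

*Proof of Claim 3.5.* For a histogram $H'$, write $z^{H'}=\prod_az(a)^{H'(a)}$, with $0^0=1$. Let
$$\Phi(z)=\prod_if_i(z)=\sum_{H'}P(H')\,z^{H'}.$$
For every $z$ that is positive on the support of $H$, the hypothesis gives
$$P'(H)\le\frac{\prod_if_i'(z)}{z^H}\le e^{\beta h}\,\frac{\Phi(z)}{z^H}.\tag{13}$$
We will choose $z$ so that the last ratio is not much larger than $P(H)$.

**Changing one message.** Suppose $H''$ is obtained from $H'$ by replacing one copy of $a$ with $a'$. Given an $h\times k$ array with histogram $H'$, replace its first $a$ by $a'$. This alters one row, so it reduces the array's probability by a factor of at most $e^\Lambda$. The map is at most $hk$-to-one, so $P(H')\le hk\,e^\Lambda P(H'')$. Iterating, every histogram $H'$ of $hk$ messages satisfies
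$$\ln P(H')\le\ln P(H)+(\Lambda+\ln(hk))\sum_a|H'(a)-H(a)|.\tag{14}$$

**Tilting.** Minimize $\Phi(z)/z^H$ over those $z$ that are positive on the support of $H$ and zero elsewhere. The ratio is invariant under scaling, so we may take $\max z=1$. Then $\Phi(z)\ge e^{-\Lambda h}$, and the ratio tends to infinity if any coordinate in the support tends to zero. A minimizer $z$ therefore exists.

Let $\tilde H$ be a random histogram with distribution $\tilde P(H')=P(H')z^{H'}/\Phi(z)$. The first-order conditions at the minimizer say that $\mathbb E\tilde H=H$. The tilt is a product over messages, so the $h$ tuples remain independent. Each count $\tilde H(a)$ is thus a sum of independent variables in $[0,k]$, and its variance is at most $kH(a)$. By Cauchy–Schwarz,
$$\mathbb E\sum_a|\tilde H(a)-H(a)|\le\sum_a\sqrt{kH(a)}\le k\sqrt{Kh}.\tag{15}$$

Take logarithms in the definition of $\tilde P$ and average over $\tilde H$. Since $\mathbb E\tilde H=H$,
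$$\ln\frac{\Phi(z)}{z^H}=\mathbb E\ln P(\tilde H)-\mathbb E\ln\tilde P(\tilde H).$$
By (14) and (15), the first term is at most $\ln P(H)+(\Lambda+\ln(hk))k\sqrt{Kh}$. The term $-\mathbb E\ln\tilde P(\tilde H)$ is the entropy of a variable with at most $(hk+1)^K$ values, so it is at most $K\ln(hk+1)$. Substituting into (13) proves the claim. ∎
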